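\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\head}[1]{\par\vspace{3mm}\noindent{\bf #1}\ }

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf FROM INDEPENDENCE TO UNIFORM MIXING:}\\[2mm]
{\bf GAUSSIAN APPROXIMATION IN BANACH SPACES}\\[2mm]
{\bf WITHOUT MIXING RATES}\\[5mm]
{\sc Abstract.}
\end{center}

Consider a strictly stationary $\varphi$-mixing sequence in a separable Banach space whose marginal law satisfies the Central Limit Theorem (CLT) for independent summands. We prove that its partial sums $S_n$ are approximated in law by the Gaussian vectors $G_n$ with the same covariances, with error $o(\sqrt n+\E\|G_n\|)$. Nothing is assumed about the mixing rate, the growth of variances or the geometry of the space. Hence, for any norming with $\inf a_n/\sqrt n>0$, the sums $S_n/a_n$ converge in law if and only if $G_n/a_n$ do. In mixed Lebesgue spaces with finite exponents this criterion is explicit.

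\section{Notations. Statement of problem.}

\head{1.} Let $(B,\|\cdot\|)$ be a real separable Banach space, let $\xi=\xi_1,\xi_2,\dots$ be a strictly stationary sequence in $B$, not identically zero, and let $S_n=\xi_1+\dots+\xi_n$. We write $\xi_i'$ for independent copies of $\xi$.

\head{Definition 1.1.} {\it We write $\xi\in CLT(B)$ if $n^{-1/2}\sum_{i\le n}\xi'_i$ converges in law.}
\vspace{2mm}

This is a property of the marginal law alone. It implies that $\xi$ is centered, has weak second moments, and
$$\|\xi\|_*:=\sup_n n^{-1/2}\,\E\Big\|\sum_{i\le n}\xi'_i\Big\|<\infty .$$
Since $\Cov S_n\le n^2\Cov\xi$, there is then a centered Gaussian vector $G_n$ in $B$ with the covariance of $S_n$, its {\it Gaussian analogue}. Put
$$b_n=\sqrt n\,\E\|G_1\|+\E\|G_n\|,\qquad \dist(U,V)=\sup|\E\Phi(U)-\E\Phi(V)|, \eqno(1.1)$$
where $\Phi$ runs over the 1-Lipschitz functions with $|\Phi|\le1$. This distance metrizes convergence in law.

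\head{2.} The sequence is {\it uniformly mixing}, or $\varphi$-mixing, if $\varphi(m)\to0$. Here $\varphi(m)$ is the supremum of $|\PP(A'|A)-\PP(A')|$ over $k$, over $A\in\sigma(\xi_i:i\le k)$ with $\PP(A)>0$, and over $A'\in\sigma(\xi_i:i\ge k+m)$; see \cite{Br}.

Ostrovsky and Sirota \cite{OS} give a sufficient condition for the CLT in mixed Lebesgue spaces. In their last section they carry it over to superstrong ($\psi$-) mixing, which is stronger than uniform mixing, under a summability condition on the coefficients. This raises a general problem: {\it what must be added to $\xi\in CLT(B)$ to obtain the CLT for the mixing sequence itself?}

On the real line Peligrad \cite{Pe} proved that no rate is needed if $\liminf\E S_n^2/n>0$. In infinite dimension the closest results known to us \cite{KP,De,Sa,DMR} use a mixing rate, geometric or entropy conditions, or a hypothesis of tightness type on the dependent sums. For uniform laws of large numbers a transfer from independent to mixing data is due to Nobel and Dembo \cite{ND}.

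\head{3.} We show that for every uniformly mixing sequence with $\xi\in CLT(B)$
$$\dist(S_n/b_n,\ G_n/b_n)\to0 .$$
So, for normings of order at least $\sqrt n$, what must be added is exactly the convergence of the Gaussian analogues. This is a condition on covariances only. It does not follow from the scalar CLT for all linear functionals, even for bounded vectors in Hilbert space (section 5).

Without a rate, variances can grow faster than $n$. The main point of the proof is that this happens in few directions (section 2). The other directions are compared with independent sums, and the exceptional ones are treated by a martingale approximation which does not depend on the dimension (section 3).

Several devices are classical: the doubling of variances \cite{Ib}, stopping times under uniform mixing \cite{Pe}, truncation along a chain \cite{Os}, dyadic martingale decompositions \cite{PU}, and completion of the conditional variance in Lindeberg's method \cite{Bo}.

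\head{4. Known facts.} We write $\mu f=\int f\,d\mu$ and $|f|_p$ for the norm of $L_p(\mu)$. For a finite class $\F$ let $\gamma_\alpha(\F,|\cdot|)=\inf\max_f\sum_{k\ge0}2^{k/\alpha}\diam A_k(f)$. The infimum is over increasing partitions $\mathcal A_k$ with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$, and $A_k(f)$ is the cell containing $f$. Below $L$ is an absolute constant, and the $X_i'$ are independent with a law $\mu$ of full support on a finite set.

(A) \cite[ch.~3, 9, 10]{LT}. If $\xi\in CLT(B)$, then $\E\|G_1\|\le\|\xi\|_*$. Moreover $\|\xi-\Pi_j\xi\|_*\to0$, where the $\Pi_j$ are conditional expectations along increasing finite partitions generating $\sigma(\xi)$. A covariance dominated by that of a Gaussian vector $G$ belongs to a Gaussian vector $G'$ with $\E\|G'\|\le\E\|G\|$. We realize all Gaussian analogues by one isonormal process, so that they depend linearly on the vector.

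(B) Majorizing measures \cite[ch.~2]{Ta}. For a centered Gaussian process, $\gamma_2$ in its canonical distance is at most $L$ times the expected supremum.

(C) Decomposition theorem (\cite{BM}, \cite[Theorem 6.8.3]{Ta}). Let $\F\ni0$ be a finite class of centered functions and $R_N=\E\max_f|\sum_{i\le N}f(X_i')|$. One can write $f=u_Nf+v_Nf$ so that
$$\gamma_1(u_N\F,|\cdot|_\infty)\le LR_N,\qquad \E\max_f\sum_{i\le N}|v_Nf(X'_i)|\le LR_N .$$
After a translation, $u_N0=v_N0=0$.

(D) Park and Pham \cite[Theorem 3.1]{PP}. Given $N$ and a class of functions $h\ge0$, there is a family of multisets $\kappa$ with $\sum_\kappa\prod_x(eN\mu(x))^{\kappa(x)}/\kappa(x)!\le1/2$ and the following property. Every multiset $\nu$ with $\sup_h\nu(h)>L\,\E\sup_h\sum_{i\le N}h(X_i')$ contains some $\kappa$.

(E) Arveson's distance formula \cite{Ar,Pa}. Let $J$ be an operator between Euclidean spaces, and let $(U_j)$ and $(Z_j)$ be finite increasing chains of subspaces in its domain and its target. Suppose that $Jf$ is within $\lambda|f|$ of $Z_j$ for all $f\in U_j$ and all $j$. Then some operator $\tilde R$ satisfies $\|J-\tilde R\|\le\lambda$ and $\tilde RU_j\subset Z_j$ for all $j$.

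(F) \cite[(1.13)]{Br}. Correlations between the past and the future at distance $m$ are at most $2\varphi(m)^{1/2}$.

\section{Scalar sums. Structure of the covariance.}

In sections 2 and 3, $(X_i)$ is strictly stationary, with marginal law $\mu$ of full support on a finite set $\mathcal X$, and
$$\varphi(m)\le\delta:=2^{-18}.$$
We put $\theta=2^{-16}$ and $c=1/100$. The constants $C$ depend only on $m$. We write $F_i$ for the natural filtration, with $F_0$ trivial, and $\E_i=\E(\cdot|F_i)$. For a function $f$ on $\mathcal X$ let $S_n(f)=\sum_{i\le n}(f(X_i)-\mu f)$. For real $f$ let
$$\sigma_n^2(f)=\E S_n(f)^2,\qquad H_n(f)^2=|f|_2^2+\sigma_n^2(f)/n .$$

\head{Theorem 2.1.} {\it Let $1\le l\le n$.

{\rm(a)} $C^{-1}(l/n)^cH_l\le H_n\le C(n/l)^cH_l$.

{\rm(b)} On a subspace of $L_2(\mu)$ of codimension at most $C(n/l)^c$ we have $C^{-1}H_l\le H_n\le CH_l$.

{\rm(c)} Let $L_2(A)$ consist of the functions vanishing outside $A$, and let $p=n\mu(A)$. Then $H_n(f)\le C(1+p)^c|f|_2$ on $L_2(A)$. Moreover $H_n(f)\le C|f|_2$ on a subspace of $L_2(A)$ of codimension at most $Cp^c$, and on all of $L_2(A)$ if $p\le1$.}

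\head{Theorem 2.2.} {\it For each $n$ there are an operator $0\le Q\le1$ on $L_2(\mu)$ and a function $0\le r\le\sqrt n$ such that for all $f$ and $x$}
$$H_n(f-Qf)\le C|f|_2,\qquad |Qf(x)|\le r(x)|f|_2,\qquad n\,\mu\big[(r/\sqrt n)^{2.1}\big]\le C. \eqno(2.1)$$

\head{Proofs.}
\head{1. Auxiliary fact: marking of the indices.}

\head{Lemma 2.1.} {\it Let $m=1$ and $\lambda_r=48\cdot16^{-r}n$. There are random integers $D_1,\dots,D_n\in[0,n)$ and an event $\Omega_0$ with $\PP(\Omega_0)\ge0.99$ such that for every integer $r\ge0$:

{\rm(i)} $\PP(D_i\ge r|F_i)\le\theta^r$, and $\PP(X_i=x,X_j=y,D_i=D_j)\le12\mu(x)\mu(y)$ for $i\ne j$;

{\rm(ii)} $\E\prod_{i:D_i=r}(1+1_{\Omega_0}h(X_i))\le\exp(\lambda_r\mu h)$ for all $h\ge0$;

{\rm(iii)} $\E\prod_{i:D_i\ge r}(1+1_{\Omega_0}h(X_i))\le\exp(\lambda_r\mu h)$ for all $0\le h\le1$.}

\head{Proof.} All indices are at most $n$. For $i<j$ put $\ell_{ij}(x)=\PP(X_j=x|F_i)/\mu(x)$. We claim that
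$$\sum_{j>i}\PP(\ell_{ij}(X_j)>3\,|\,F_i)\le3\delta\le\theta. \eqno(2.2)$$
Fix an atom of $F_i$, and with it the sets $C_j=\{\ell_{ij}>3\}$. Let $w_j=t1_{C_j}$, where $t\in(0,1]$ is the largest number for which $\eta:=\sum_j\mu w_j\le\delta$. For $k\ge i$ let $W_k=1-\prod_{j>k}(1-w_j(X_j))$. Then $\E W_k\le\delta$, so $\E_kW_k\le2\delta$. The identity $W_i=\sum_{j>i}w_j(X_j)(1-W_j)$ gives, on our atom,
$$3\eta\le\sum_{j>i}\E_iw_j(X_j)\le2\delta/(1-2\delta)<3\delta .$$
Hence $\eta<\delta$ and $t=1$, which proves (2.2).

Let $\tau(i)$ be the first $j>i$ with $\ell_{ij}(X_j)>6$, and $\infty$ if there is none. The {\it orbit} of $i$ consists of the finite values among $\tau(i),\tau^2(i),\dots$. Let $D_i$ be their number. Applying (2.2) at these stopping times, we get $\PP(D_i\ge r|F_i)\le\theta^r$. For $t<j$ the definition of $\tau$ gives $\PP(X_j=y,\tau(t)>j|F_t)\le6\mu(y)$. Therefore
$$\PP\big(X_j=y,\ \tau^s(i)<j<\tau^{s+1}(i)\,\big|\,F_i\big)\le6\theta^s\mu(y),\qquad s\ge0. \eqno(2.3)$$
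If $i<j$ and $D_i=D_j$, then $j$ is not in the orbit of $i$. Summation over $s$ proves (i).

For $k<j$ let $E_{kj}=\{\max_{i\le k}\ell_{ij}(X_j)>6\}$. Fix $x$, and put $\ell=\ell_{kj}(x)$ and $A=\{\max_{i\le k}\ell_{ij}(x)>6\}$. Doob's inequality $6\PP(A)\le\E\ell1_A$ implies $\E\ell1_A\le2\E\ell1_{\ell>3}$. Integrating in $x$ gives $\PP(E_{kj})\le2\PP(\ell_{kj}(X_j)>3)$, so $\sum_j\PP(E_{kj})\le2\theta$.

For $s\ge1$ let $T_s$ be the union of the integer intervals $[t,\tau(t))$ with $D_t\ge s$. If $k\in T_s$, then for some $j>k$ the event $E_{kj}\in F_j$ occurs and $D_j\ge s-1$. Thus $\E|T_s|\le2\theta^sn$, and the event
$$\Omega_0=\{|T_s|\le\theta^{s/2}n\ \hbox{ for all }s\ge1\}$$
has probability at least $0.99$.

Call $j_1<\dots<j_k$ {\it separated} if no $j_{l+1}$ is in the orbit of $j_l$. For $l<k$ let $s_l$ be the number of points of that orbit before $j_{l+1}$, and let $s_k=D_{j_k}$. We show that for $h\ge0$
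$$\E\,1_{\Omega_0}\sum\prod_{l\le k}2^{s_l}h(X_{j_l})\le(\lambda_r\mu h)^k/k!, \eqno(2.4)$$
where the sum is over the separated $k$-tuples with all $D_{j_l}\ge r$.

Prescribe the values of all $j_l$ and $s_l$. By (2.3) and successive conditioning, their contribution is at most $(6\mu h)^k\prod_l(2\theta)^{s_l}$. Call $l$ {\it slow} if $s_l<r/2$; the index $k$ is not slow. For a slow $l$ the interval $[j_l,j_{l+1})$ lies in $T_{\lceil r/2\rceil}$. So on $\Omega_0$ the slow gaps have total length at most $\varepsilon n$, where $\varepsilon=16^{-r}$. For a given set of $a$ slow indices, this leaves at most
$$\frac{(\varepsilon n)^a}{a!}\cdot\frac{n^{k-a}}{(k-a)!}\le\varepsilon^a\frac{(2n)^k}{k!}$$
tuples. The sum of $(2\theta)^{s_l}$ over $s_l$ is at most $2$ for a slow index and at most $2\varepsilon$ for any other. There are at most $2^k$ sets of slow indices, and (2.4) follows.

Every subset of $\{i:D_i=r\}$ is separated, so (ii) follows by expanding the product. For (iii), cut a subset of $\{i:D_i\ge r\}$ into maximal runs in which each element is in the orbit of its predecessor. The first elements of the runs are separated, and at most $\prod2^{s_l}$ subsets have the same first elements. Since $h\le1$, (2.4) gives (iii). $\Box$

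\head{2. Auxiliary fact: almost orthogonality.}

\head{Lemma 2.2.} {\it If $m=1$, then on a subspace of $L_2(\mu)$ of codimension at most $Cn^7$}
$$\tfrac14n|f|_2^2\le\E\Big(\sum_{i\le n}f(X_i)\Big)^2\le4n|f|_2^2 .$$

\head{Proof.} Let $|f|_2=1$. By Lemma 2.1(i),
$$\E\Big(\sum_{D_i=r}f(X_i)\Big)^2=\sum_i\E f(X_i)^21_{D_i=r}+\iint k_r(x,y)f(x)f(y)\,d\mu\,d\mu$$
with a symmetric kernel $0\le k_r\le12n^2$. The first term is at most $\theta^rn$, and for $r=0$ it is at least $(1-\theta)n$. The kernel has at most $Cn^6$ eigenvalues of modulus above $1/(100n)$. Take $f$ orthogonal to the corresponding eigenfunctions for all $r<n$, and apply the triangle inequality in $r$. The kernels change the $L_2$ norm of the sum by at most $\sqrt n/10$ in total. $\Box$

\head{3. Proof of theorem 2.1.}
(a) Inserting a gap of length $m$ and using (F), we get $|\sigma_{2l}-\sqrt2\sigma_l|\le2^{-8}\sqrt2\sigma_l+2m|f|_2$. Hence $H_{2l}/H_l$ and $H_{2l+1}/H_l$ lie in $[2^{-c},2^c]$ for $l\ge C$. For bounded $l$, $H_l$ is equivalent to $|\cdot|_2$. This proves (a) when $l$ is one of the numbers $l_i=\lfloor n/2^i\rfloor$.

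Any $l\le n$ is a sum of numbers $l_i\le l$, each used at most twice. So $\sigma_l\le2\sum_{l_i\le l}\sqrt{l_i}H_{l_i}\le C\sqrt l\,(n/l)^cH_n$, which gives the left inequality. For the right one, choose $l_i\le l\le2l_i$ and apply the left inequality to the pair $l_i,l$.

(b) We may assume $l>m$. Cut $\{1,\dots,Kl\}$ into $K$ blocks of length $l$ and remove the last $m$ indices of each. Lemma 2.2 applies to the sequence of shortened blocks, with the centered block sum of $f$ as the function. It also applies to each of the $m$ removed progressions, with the function $f-\mu f$. Thus on a subspace of codimension at most $CK^7$
$$\tfrac12\sigma_{l-m}(f)-2m|f|_2\le K^{-1/2}\sigma_{Kl}(f)\le2\sigma_{l-m}(f)+2m|f|_2 .$$
There $H_{Kl}$ and $H_l$ are equivalent. Use this $700$ times with $K=\lceil(n/l)^{1/700}\rceil$, and compare $K^{700}l$ with $n$ by (a).

(c) First let $l\mu(A)\le1$. Split $\{1,\dots,l\}$ into at most $C$ progressions of step $m$, each a singleton or with at most $\delta/\mu(A)$ terms. In one progression let $N_i$ be the number of visits to $A$ after time $i$. Then $\PP(N_i\ge r|F_i)\le(2\delta)^r$, and for each $r$ at most one visit has $N_i=r$. So for $f\in L_2(A)$ the sum of $|f(X_i)|$ over the progression has $L_2$ norm at most $\sum_r(l(2\delta)^r)^{1/2}|f|_2$. Hence $H_l(f)\le C|f|_2$. Now take $l=\min(n,\lfloor1/\mu(A)\rfloor)$ and use (a) and (b). $\Box$

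\head{4. Proof of theorem 2.2.}
Let $\HH$ be the space of real functions on $\mathcal X$ with the Euclidean norm $H_n$, and let $J:L_2(\mu)\to\HH$ be the identity. Let $\lambda$ be the constant in the last assertion of theorem 2.1(c), and let $a=2.1$. Write an operator $R:L_2(\mu)\to\HH$ as $Rf=\int f(x)R_x\,\mu(dx)$, and put $r(x)=|R_x|_\HH$. Then $\int_Ar^2d\mu$ is the squared Hilbert--Schmidt (HS) norm of $R$ on $L_2(A)$.

Choose $R$ minimizing $\mu r^a$ on the compact convex set $\{\|J-R\|\le\lambda\}$. For any $\tilde R$ in this set, differentiation along the segment gives $\mu r^a\le\mu(r^{a-1}\tilde r)$. By the Cauchy--Schwarz inequality,
$$\mu r^a\le\mu(r^{a-2}\tilde r^2). \eqno(2.5)$$

Let $A_j$, $j\ge0$, be the largest of the level sets $\{r>t\}$ with $n\mu(A_j)\le2^j$. By theorem 2.1(c) there are subspaces $Z_j\subset\HH$ with $Z_0=0$ and $\dim Z_j\le C2^{cj}$ such that $Jf$ is within $\lambda|f|_2$ of $Z_j$ for $f\in L_2(A_j)$. Replacing $Z_j$ by $Z_0+\dots+Z_j$, we make them increase. Take $\tilde R$ from (E). On $L_2(A_j)$ both its rank and its norm are at most $C2^{cj}$. Consequently
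$$\int_{r>t}\tilde r^2d\mu\le C\big(n\mu(r>t)\big)^{3c},$$
and the integral vanishes if $n\mu(r>t)\le1$. Put $M=n\mu[(r/\sqrt n)^a]$, so that $n\mu(r>s\sqrt n)\le Ms^{-a}$. Since $3ca<a-2$, (2.5) gives
$$M\le C\int_0^{M^{1/a}}(Ms^{-a})^{3c}\,d(s^{a-2})\le CM^{1-2/a}.$$
Thus $M\le C$.

In particular $n\mu(r>\sqrt n)\le C$, so $J$ has norm at most $C$ on $L_2(r>\sqrt n)$. Redefine $R_x=0$ on this set. Then $\|J-R\|\le C$ and $r\le\sqrt n$. Finally put $Q=R^*R(1+R^*R)^{-1}$. We have $\|R(1-Q)\|\le1$ and $Qf(x)=\langle R_x,R(1-Q)f\rangle_\HH$. This gives (2.1). $\Box$

\section{Finitely valued vectors.}

Let $g:\mathcal X\to B$. Denote by $G_n(g)$ the Gaussian analogue of $S_n(g)$, and put
$$R_N(g)=\E\Big\|\sum_{i\le N}(g(X_i')-\mu g)\Big\|,\qquad R_n^*(g)=\max_{N\le n}(n/N)^{1/4}R_N(g).$$
For centered $g$ we have $R^*_n(g)\le\sqrt n\|g\|_*$.

\head{Theorem 3.1.} $\ \E\|S_n(g)\|\le C\big(R_n^*(g)+\sqrt n\,\E\|G_1(g)\|+\E\|G_n(g)\|\big)$.

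\head{Theorem 3.2.} {\it Let $g\ne0$ be centered and $b\ge\sqrt n\,\E\|G_1(g)\|+\E\|G_n(g)\|$. Let $\Pi$ be the conditional expectation with respect to a partition of $\mathcal X$ into cells of measure at least $n^{-1/50}$. Then for independent copies $S^{(j)}$ of $S_n(g)$ and every $K\ge1$}
$$\dist\Big(\frac{S^{(1)}+\dots+S^{(K)}}{b\sqrt K},\ \frac{G_n(g)}b\Big)\le C\Big(K^{-1/6}+\frac{\sqrt{Kn}\,\|g-\Pi g\|_*}{b}\Big). \eqno(3.1)$$

\head{Proofs.}
\head{1. Auxiliary inequality.}

\head{Lemma 3.1.} {\it Let $h$ take values in a normed space, $\|h\|\le b$, and $T_l=\sum_{i\le l}h(X_i)$. Let $u\ge1$ be an integer, and suppose that $\PP(\|T_l\|>a)\le1/16$ for all $l\le n/u$. Then for every $s\ge0$}
$$\PP\Big(\max_{l\le n}\|T_{s+l}-T_s\|>12u(a+mb)\,\Big|\,F_s\Big)\le e^{-u}.$$

\head{Proof.} Put $a'=a+mb$. Omitting $m$ summands, we get $\PP(\|T_{t+l}-T_t\|>a'|F_t)\le1/8$ for all $t$ and $l\le n/u$. Ottaviani's first-passage argument then gives $\PP(\max_{l\le n/u}\|T_{t+l}-T_t\|>2a'|F_t)\le1/7$.

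Starting from $s$, consider the successive times at which $T$ has moved by more than $2a'$. If $4u$ of them occur within $n$ steps, then at least $3u$ of the first $4u$ waiting times are at most $n/u$. The conditional probability of this is at most $2^{4u}7^{-3u}\le e^{-u}$. Otherwise the maximum is at most $4u(2a'+b)$. $\Box$

\head{2. Sums without cancellation.} For theorem 3.1 we may assume $g$ centered. Let $\F\ni0$ be a finite set of functions $x^*\circ g$ with $\|x^*\|\le1$. It suffices to bound $\E\max_\F|S_n(f)|$. Write $R^*=R^*_n(g)$ and take the decompositions (C). In this step we prove
$$\E\max_f\sum_{i\le n}|v_nf(X_i)|\le CR^*. \eqno(3.2)$$

Splitting into $m$ progressions, we may assume $m=1$. With the marks of Lemma 2.1, let $\nu_r$ and $\bar\nu_r$ be the counting measures of the points $X_i$ with $D_i=r$ and $D_i\ge r$ respectively, both set to zero outside $\Omega_0$. Let $N_r=\lceil4^{-r}n\rceil$, and let $r_0$ be the largest integer with $4^{r_0}\le64n$. Then $R_{N_r}\le C2^{-r/2}R^*$ for $r\le r_0$.

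Small constant $h$ in Lemma 2.1(ii) gives $\E\nu_r(\mathcal X)\le\lambda_r$, and $\sum_{r>r_0}\lambda_r<0.01$. So with probability at least $0.98$, for all $f$,
$$\sum_i|v_nf(X_i)|\le\sum_{r=0}^{r_0}\nu_r(|v_{N_r}f|)+\sum_{r=1}^{r_0}\bar\nu_r(h_rf), \eqno(3.3)$$
where $h_rf=|v_{N_{r-1}}f-v_{N_r}f|=|u_{N_{r-1}}f-u_{N_r}f|$.

For a multiset $\kappa$, Lemma 2.1(ii) with $h(x)=\kappa(x)/(\lambda_r\mu(x))$ yields
$$\PP(\nu_r\supset\kappa)\le\prod_x(e\lambda_r\mu(x))^{\kappa(x)}/\kappa(x)! .$$
Apply (D) with $N=10^4N_r\ge\lambda_r$; its multisets are nonempty. We obtain $\max_f\nu_r(|v_{N_r}f|)\le CR_{N_r}$ outside an event of probability $\lambda_r/(2N)$. These probabilities sum to less than $0.01$.

Next consider a finite class of functions $h\ge0$ containing $0$, with partitions nearly attaining its $\gamma_1$ for $|\cdot|_\infty$. Let $\underline h_k$ be the pointwise minimum over $A_k(h)$ and $\alpha_k$ the diameter of this cell. Then $h=\sum_kw_k$, where $w_k=\underline h_{k+1}-\underline h_k\in[0,\alpha_k]$. Since $2^x\le1+x$ on $[0,1]$, Lemma 2.1(iii) gives
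$$\PP\big(\bar\nu_r(w_k)\log2>\lambda_r\mu w_k+t2^k\alpha_k\big)\le e^{-t2^k}.$$
A union bound over the cells shows that $\E\max_h\bar\nu_r(h)\le C(\lambda_r\max_h\mu h+\gamma_1)$. For the class $\{h_rf\}$, (C) gives $\mu h_rf\le C4^rR^*/n$ and $\gamma_1\le C2^{-r/2}R^*$. So the maximum over $f$ of the second sum in (3.3) has expectation at most $CR^*$. Altogether, the maximum in (3.2) exceeds $CR^*$ with probability at most $1/16$.

To pass to expectations, let $h(x)=(|v_nf(x)|)_f\in\ell_\infty(\F)$ and $b=2\E\max_{i\le n}\|h(X'_i)\|\le CR^*$. Decomposing according to the first $i$ with $\|h(X_i')\|>b$ gives $n\mu(\|h\|1_{\|h\|>b})\le b$. Lemma 3.1 applies to $h1_{\|h\|\le b}$ with $a=CR^*$ and every $u$. This proves (3.2).

\head{3. Proof of theorem 3.1.} Write $u=u_n$, $v=v_n$, $\Gamma=\gamma_2(\F,H_n)$ and $n_k=\lceil n2^{-k}\rceil$. By (B), $\sqrt n\,\Gamma$ is at most $L$ times the sum of the two Gaussian terms in the theorem. By (3.2) and the bound $n\mu|vf|\le CR^*$, it remains to show
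$$\E\max_f|S_n(uf)|\le C(R^*+\sqrt n\,\Gamma). \eqno(3.4)$$

By theorem 2.1(a),(b) there are $H_n$-orthogonal projections $P_k$ of rank at most $C2^{ck}$ such that
$$H_{n_k}(f)\le CH_n(f)+C2^{ck}H_n(P_kf).$$
By a volume estimate, $\F$ splits into at most $\exp(C2^k)$ parts whose images under $P_k$ have $H_n$-diameter at most $2^{-k}\Gamma$. Intersect these partitions with those nearly attaining $\Gamma$ and $\gamma_1(u\F,|\cdot|_\infty)$. We get increasing partitions with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le\exp(C2^k)$, ending in singletons, such that for all $f$
$$\sum_k2^{k/2}\diam_{H_{n_k}}A_k(f)\le C\Gamma,\qquad\sum_k2^k\alpha_k\le CR^*. \eqno(3.5)$$
Here $\alpha_k$ is the uniform diameter of $uA_k(f)$.

Choose a point in each cell. Let $\pi_kf$ be the point of $A_k(f)$, with $\pi_0f=0$, and put $\Delta_k=\pi_{k+1}f-\pi_kf$. Let $\varepsilon_k$ be the $L_2$-diameter of $A_k(f)$ and $\beta_k=\sqrt n\,2^{-k/2}\varepsilon_k$. Let $u_k^+$ and $u_k^-$ be the pointwise maximum and minimum of $uA_k(f)$. Define
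$$y_k^+=(\pi_kf-u_k^+-\beta_k)_+,\quad y_k^-=(u_k^--\beta_k-\pi_kf)_+,\quad w_k=\pi_kf-y_k^++y_k^-.$$
Then $w_0=y_0^\pm=0$, while $w_k=uf$ and $y_k^\pm=(vf)_\pm$ for large $k$. The increment $w_{k+1}-w_k$ depends only on $A_{k+1}(f)$ and is bounded by $\alpha_k+2\beta_k$.

The intervals $[u_k^-,u_k^+]$ decrease, and $\beta_k-\beta_{k+1}\ge\beta_k/4$. Hence
$$(y^\pm_{k+1}-y^\pm_k)_-\le(|\Delta_k|-\beta_k/4)_+\le\Delta_k^2/\beta_k,$$
with $0/0=0$. The total variation of $y^\pm_k$ equals its final value plus twice the sum of its decreases. So $w_{k+1}-w_k=\Delta_k+\rho_k$ with
$$n\sum_k\mu|\rho_k|\le n\mu|vf|+4\sqrt n\sum_k2^{k/2}\varepsilon_k\le C(R^*+\sqrt n\,\Gamma). \eqno(3.6)$$

For $l\le n2^{-k}$, theorem 2.1(a) gives
$$\E|S_l(w_{k+1}-w_k)|\le C\sqrt{n2^{-k}}\,H_{n_k}(\Delta_k)+2n2^{-k}\mu|\rho_k| .$$
By Lemma 3.1, for every integer $t\ge1$, outside an event of probability $e^{-t2^k}$,
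$$|S_n(w_{k+1}-w_k)|\le Ct\big(\sqrt n\,2^{k/2}H_{n_k}(\Delta_k)+n\mu|\rho_k|+2^k(\alpha_k+\beta_k)\big).$$
For $t\ge C$ this holds for all $k$ and all cells outside an event of probability $Ce^{-t/2}$. Summing over $k$ and using (3.5) and (3.6), we obtain (3.4). $\Box$

\head{4. Auxiliary fact: a martingale estimate free of dimension.}

\head{Lemma 3.2.} {\it Let $z$ map $\mathcal X$ into a Euclidean space. Suppose that $|z|\le2$, $n\mu|z|^{2.1}\le C$, and $H_n(\langle z,y\rangle)\le Cn^{-1/2}|y|$ for all $y$. Put $Z=S_n(z)$, $d_i=(\E_i-\E_{i-1})Z$ and $V=\sum_i\E_{i-1}d_i\otimes d_i$. Then, with a new constant,}
$$\sum_i\E|d_i|^3\le C,\qquad\E\|V-\Cov Z\|_{HS}^2\le C .$$

\head{Proof.} For $0\le k\le k_0=\lceil\log_2n\rceil$, the intervals of level $k$ are $(\lfloor jn2^{-k}\rfloor,\lfloor(j+1)n2^{-k}\rfloor]$, $0\le j<2^k$. Their lengths are at most $2n2^{-k}$, and at most $1$ on the last level. Put
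$$z_k=z1_{|z|\le2^{1-k/2}},\qquad t_k=2^{-0.45k},\qquad Z_I=\sum_{i\in I}(z_k(X_i)-\mu z_k)$$
for $I$ of level $k$. If $I=(s,s']$, let $\|Y\|_{p,I}=\max(\E_s|Y|^p)^{1/p}$. For $k<k_0$ let $I',I''$ be the two halves of $I$, let $o$ be their common endpoint, and put $Y_I=Z_I-Z_{I'}-Z_{I''}$.

Let $l\le2n2^{-k}$. The support $A$ of $z-z_k$ satisfies $l\mu(A)\le C2^{0.05k}$. Theorem 2.1(a), applied to $\langle z,y\rangle$, and theorem 2.1(c), applied to $\langle z-z_k,y\rangle$, give $\sigma_l(\langle z_k,y\rangle)\le Ct_k|y|$. Also $l\mu|z_k-z_{k+1}|\le Ct_k$. By Lemma 3.1,
$$\|\langle Z_I,y\rangle\|_{4,I}\le Ct_k|y|,\qquad\|Y_I\|_{4,I}\le Ct_k. \eqno(3.7)$$
By duality and Minkowski's inequality it follows that, for every operator $A$,
$$|\E_sZ_I|\le Ct_k,\qquad\|AZ_I\|_{4,I}\le Ct_k\|A\|_{HS}. \eqno(3.8)$$

{\it Quadratic forms.} For symmetric $A$ with $\|A\|_{HS}\le1$, let $\Theta_I$ be $\langle AZ_I,Z_I\rangle$ minus its mean. Let $q_k$ be the supremum of $\|\Theta_I\|_{2,I}$ over such $A$ and over $I$ of level $k$. Clearly $q_{k_0}\le Ct_{k_0}^2$. We have
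$$\|\Theta_I-\Theta_{I'}-\Theta_{I''}\|_{2,I}\le Ct_k^2 .$$
Indeed, the term $\langle AZ_{I'},Z_{I''}\rangle$ is bounded by conditioning on $F_o$ and using (3.7) and (3.8). The terms containing $Y_I$ are bounded by the Cauchy--Schwarz inequality.

Remove the first $m$ summands of $Z_{I''}$. This turns $\Theta_{I''}$ into a centered variable $\Theta$ with $\|\Theta-\Theta_{I''}\|_{2,I''}\le Ct_k^2$. The law of $\Theta$ given $F_o$ is within $\delta$ of its law in total variation, so $|\E_o\Theta|\le2\sqrt\delta\,\|\Theta\|_{2,I''}$. The variables $\Theta_{I'}$ and $\Theta_{I''}-\E_o\Theta_{I''}$ are conditionally orthogonal. Thus
$$q_k\le1.5\,q_{k+1}+Ct_k^2 .$$
Since $1.5<2^{0.9}$, we get $q_k\le Ct_k^2$. Taking the supremum over $A$ on each atom of $F_s$ and using (3.8), we obtain
$$\|\Cov(Z_I|F_s)-\Cov Z_I\|_{HS}\le Ct_k^2. \eqno(3.9)$$

{\it Martingale differences.} For $i\in I$ let $d_i^I=(\E_i-\E_{i-1})Z_I$. Let $V_I=\sum_{i\in I}\E_{i-1}d_i^I\otimes d_i^I$, so that $\E_sV_I=\Cov(Z_I|F_s)$. Let $d_i'$ equal $d_i^{I'}$ on $I'$ and $d_i^{I''}$ on $I''$. Then
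$$d_i^I=d_i'+\zeta_i,\qquad\zeta_i=(\E_i-\E_{i-1})(Y_I+\E_oZ_{I''}).$$
Put $w=\sum_{i\in I}\E_{i-1}|\zeta_i|^2$. By (3.7), (3.8) and Burkholder's inequalities in Hilbert space, $\sum_{i\in I}\E|\zeta_i|^3\le Ct_k^3$ and $\E w^2\le Ct_k^4$. So $a_k=\max_I(\sum_i\E|d_i^I|^3)^{1/3}$ satisfies $a_k\le2^{1/3}a_{k+1}+Ct_k$ and $a_{k_0}\le Ct_{k_0}$. Hence $a_0\le C$.

Let $e_k^2=\max_I\E\|V_I-\E V_I\|^2_{HS}$ and $V'=V_{I'}+V_{I''}$. Orthogonality and (3.9) for $I''$ give
$$(\E\|V'-\E V'\|_{HS}^2)^{1/2}\le\sqrt2\,e_{k+1}+Ct_k^2 .$$
For any $A$ we have $|\sum_i\E_{i-1}\langle Ad_i',\zeta_i\rangle|\le\|A\|_{HS}(\|V'\|w)^{1/2}$, where $\|V'\|$ is the operator norm. Therefore
$$\|V_I-V'\|_{HS}\le2(\|V'\|w)^{1/2}+w\le0.01\|V'\|+101w .$$
By (3.7), $\|V'\|\le Ct_k^2+\|V'-\E V'\|_{HS}$. It follows that $e_k\le1.5\,e_{k+1}+Ct_k^2$. As $e_{k_0}\le Ct_{k_0}^2$, we get $e_0\le C$. On level $0$ we have $Z_I=Z$ and $\E V=\Cov Z$. $\Box$

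\head{5. Auxiliary fact: Lindeberg's method.} Let $\mathbf g$ denote a standard Gaussian vector. For an operator $T$ from a Euclidean space to $B$ put $\ell(T)=\E\|T\mathbf g\|$, so that $\|T\|\le2\ell(T)$.

\head{Lemma 3.3.} {\it Let $M=\sum d_i$ be a finite sum of martingale differences in a Euclidean space, $\Sigma=\Cov M$ and $V=\sum\E_{i-1}d_i\otimes d_i$. For 1-Lipschitz $\Phi$ and $\eta>0$,
$$|\E\Phi(TM)-\E\Phi(T\Sigma^{1/2}\mathbf g)|\le C\ell(T)\Big(\sqrt\eta+\frac1\eta\sum\E|d_i|^3\Big)+2\sup|\Phi|\,\PP(\|V-\Sigma\|>\eta).$$
The last term is absent if $V=\Sigma$.}

\head{Proof.} Let $M_i,V_i$ be the partial sums, $W_i=\Sigma+2\eta-V_i$, and $U(x,W)=\E\Phi(T(x+W^{1/2}\mathbf g))$. Let $\tau$ be the last $i$ with $W_i\ge\eta$. The event $\{i\le\tau\}$ and the operator $W_i$ are predictable. On this event the third derivative of $U(\cdot,W_i)$ has norm at most $C\|T\|/\eta$. Moreover $U(M_{i-1},W_{i-1})$ is the average of $U(M_{i-1}+\zeta,W_i)$ over a Gaussian $\zeta$ with the conditional covariance of $d_i$. Taylor's formula gives
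$$|\E U(M_\tau,W_\tau)-U(0,W_0)|\le C\|T\|\eta^{-1}\sum\E|d_i|^3 .$$
Now $U(0,W_0)$ is within $\sqrt{2\eta}\,\ell(T)$ of $\E\Phi(T\Sigma^{1/2}\mathbf g)$. If $\|V-\Sigma\|\le\eta$, then $M_\tau=M$ and $W_\tau\le3\eta$, so $U(M_\tau,W_\tau)$ is within $\sqrt{3\eta}\,\ell(T)$ of $\Phi(TM)$. $\Box$

\head{6. Proof of theorem 3.2.} Take $Q$ and $r$ from theorem 2.2. Operators on $L_2(\mu)$ act on vector functions by linearity. Put $g_1=g-\Pi g$ and $Q'=\Pi+Q(1-\Pi)$, so that
$$g=Q'g+g_2,\qquad g_2=(1-Q)g_1 .$$

{\it The part $g_2$.} Let $y(x)\in L_2(\mu)$ represent the functional $f\mapsto Qf(x)$, and let $T_1f=\mu(fg_1)$. Then $Qg_1=T_1y$ and $\ell(T_1)\le\|g_1\|_*$. Also $\Cov y\le1$ and $\mu|y|^3\le\mu r^3\le C\sqrt n$. Apply Lemma 3.3 to $N\le n$ independent centered copies of $y$, with $\Phi=\|\cdot\|$ and $\eta=(N\sqrt n)^{2/3}$. This gives
$$R_N(Qg_1)\le C\sqrt n\,(N/n)^{1/3}\|g_1\|_* .$$
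Hence $R_n^*(g_2)\le C\sqrt n\|g_1\|_*$. By (2.1), the covariances of $G_1(g_2)$ and $n^{-1/2}G_n(g_2)$ are at most $C\Cov g_1$. So (A) and theorem 3.1 give
$$\E\|S_n(g_2)\|+\E\|G_n(g_2)\|\le C\sqrt n\,\|g_1\|_* .$$
By the triangle inequality, removing $g_2$ costs at most the last term of (3.1).

{\it The part $Q'g$.} In the space $\HH$ with the norm $H_n$, define $z(x)$ by $\langle z(x),f\rangle_\HH=n^{-1/2}Q'f(x)$. By (2.1) and the condition on the cells,
$$|z|\le(n^{1/100}+r)/\sqrt n,\qquad H_n(Q'f)\le H_n(f)+C|f|_2\le CH_n(f).$$
Thus $z$ satisfies the hypotheses of Lemma 3.2. Define $T:\HH\to B$ by $x^*(Th)=b^{-1}\sqrt n\,\langle h,x^*\circ g\rangle_\HH$. Then $TS_n(z)=S_n(Q'g)/b$. The covariance of $bT\mathbf g$ is $n\Cov g+\Cov S_n(g)$, so $\ell(T)\le1$.

Concatenate $K$ independent copies of the martingale of Lemma 3.2 and divide by $\sqrt K$. The result satisfies $\sum\E|d_i|^3\le CK^{-1/2}$ and $\E\|V-\Sigma\|^2_{HS}\le C/K$. Lemma 3.3 with $\eta=K^{-1/3}$ gives the term $CK^{-1/6}$. $\Box$

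\section{Arbitrary Banach spaces. Main results.}

In this section $B$ is any real separable Banach space, and $(\xi_i)$ is a strictly stationary uniformly mixing sequence with $0\ne\xi\in CLT(B)$.

\head{Theorem 4.1.} {\it With $b_n$ as in {\rm(1.1)}, $\ \dist(S_n/b_n,\,G_n/b_n)\to0$.}

\head{Theorem 4.2.} {\it Let $\inf a_n/\sqrt n>0$. Then $S_n/a_n$ is tight if and only if $G_n/a_n$ is tight. It converges in law if and only if $G_n/a_n$ does, and the limits coincide.}

\head{Theorem 4.3.} {\it Let $\varphi(m)\le2^{-18}$. With a constant $C$ depending only on $m$, for all $n$,
$$\E\|S_n\|\le C\big(\sqrt n\|\xi\|_*+\E\|G_n\|\big),\qquad\E\|G_n\|\le C\big(\sqrt n\|\xi\|_*+\E\|S_n\|\big). \eqno(4.1)$$
If in addition $\|\xi\|\le M$, then for all $u\ge1$}
$$\PP\Big(\max_{l\le n}\|S_l\|>Cu^{0.51}\big(\sqrt n\|\xi\|_*+\E\|G_n\|\big)+CuM\Big)\le e^{-u}. \eqno(4.2)$$

\head{Proofs.}
\head{1. Reduction.} Replacing $\xi_i$ by its cell in a finite partition does not increase $\varphi$. For fixed $n$, convergence in $\|\cdot\|_*$ implies convergence of $S_n$ and $G_n$ in $L_1$. Hence, by (A), theorem 3.1 gives the first inequality in (4.1). In the same way (3.1) holds for $\xi$ in place of $g$, for any finite Borel partition whose cells have probability at least $n^{-1/50}$.

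\head{2. Proof of theorem 4.1.} Fix $K$. Choose a finite partition with $\|\xi-\Pi\xi\|_*\le\E\|G_1\|/K$. By (3.1), for all large $l$ and independent copies $S_l^{(j)}$ of $S_l$,
$$\dist\Big(\frac{S_l^{(1)}+\dots+S_l^{(K)}}{b_l\sqrt K},\ \frac{G_l}{b_l}\Big)\le CK^{-1/6}. \eqno(4.3)$$

Let $q=\lfloor n^{1/4}\rfloor$ and $l=\lfloor n/K\rfloor-q$. Select in $\{1,\dots,n\}$ $K$ blocks of length $l$ separated by gaps of length $q$. Let $\tilde S$ be the sum over these blocks and $\tilde G$ its Gaussian analogue. At most $K(q+1)$ terms are omitted, so $\E\|S_n-\tilde S\|$ and $\E\|G_n-\tilde G\|$ are $o(\sqrt n)$. The law of $\tilde S$ is within $K\varphi(q)$ of that of $\sum_jS_l^{(j)}$ in total variation.

By (F), $\Cov\tilde G$ lies between $(1-\varepsilon)K\Cov G_l$ and $(1+\varepsilon)K\Cov G_l$, where $\varepsilon=2K\varphi(q)^{1/2}\to0$. So $\tilde G$ has the law of $\sqrt{(1-\varepsilon)K}\,G_l+G'$, where $G'$ is an independent Gaussian vector with $\E\|G'\|\le\sqrt{2\varepsilon K}\,\E\|G_l\|$. It follows that $b_n/(b_l\sqrt K)\to1$ and $\dist(G_n/b_n,G_l/b_l)\to0$. By (4.3),
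$$\limsup_n\dist(S_n/b_n,G_n/b_n)\le CK^{-1/6}.$$
Let $K\to\infty$. $\Box$

\head{3. Proof of theorem 4.2.} Suppose that one of the two sequences is tight. Then $b_n/a_n$ is bounded. Otherwise, by theorem 4.1, $G_n/b_n\to0$ in probability along a subsequence on which $b_n/a_n\to\infty$. For Gaussian vectors this implies $\E\|G_n\|/b_n\to0$. Since also $\sqrt n/b_n\to0$, this contradicts (1.1). Theorem 4.1 now gives $\dist(S_n/a_n,G_n/a_n)\to0$, and all the assertions follow. $\Box$

\head{4. Proof of theorem 4.3.} The first inequality was obtained in step 1. For the second, use (3.1) with the trivial partition, $b=\sqrt n\|\xi\|_*+\E\|G_n\|$ and $\Phi=\min(\|\cdot\|,1)$. Let $K\ge2$ be a large constant. If $\sqrt n\|\xi\|_*>b/K$, there is nothing to prove. Otherwise $\E\|G_n\|\ge b/2$, so $\E\Phi(G_n/b)\ge c_0$ with an absolute $c_0>0$, by the equivalence of Gaussian moments. For $K$ large the right side of (3.1) is then at most $c_0/2$. Hence $\sqrt K\,\E\|S_n\|\ge c_0b/2$.

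The proofs of theorem 2.1(a) and Lemma 3.1 do not use the finiteness of $\mathcal X$. By theorem 2.1(a) and (A), $\E\|G_l\|\le C(l/n)^{0.49}b$ for $l\le n$. So $\E\|S_l\|\le Cu^{-0.49}b$ for $l\le n/u$. Lemma 3.1, applied with $\lceil u\rceil$, gives (4.2). $\Box$

\section{Concluding remarks.}

\head{A. Mixed Lebesgue spaces.} Let $B=L_{\vec p}$ with $1\le p_k<\infty$, over separable $\sigma$-finite measures, and let $(\xi_i)$ be as in section 4. This lattice has finite cotype, so $\E|G|_{\vec p}$ is equivalent to $|(\E G(x)^2)^{1/2}|_{\vec p}$ for Gaussian $G$. Thus (4.1) reads
$$\E|S_n|_{\vec p}+\sqrt n\|\xi\|_*\ \asymp\ \big|(\E S_n(x)^2)^{1/2}\big|_{\vec p}+\sqrt n\|\xi\|_* .$$
Let $T_j$ be finite rank operators converging strongly to the identity, and let $\inf a_n/\sqrt n>0$. By theorem 4.2, $S_n/a_n$ converges in law if and only if $\E x^*(S_n)^2/a_n^2$ has a finite limit for every $x^*\in B^*$ and
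$$\lim_j\sup_na_n^{-1}\Big|\big(\E(S_n-T_jS_n)(x)^2\big)^{1/2}\Big|_{\vec p}=0 .$$

\head{B. Uncorrelated summands.} If $\E x^*(\xi_i)x^*(\xi_j)=0$ for all $i\ne j$ and all $x^*$, then $G_n/\sqrt n$ has the law of $G_1$. So in every separable Banach space a stationary uniformly mixing sequence of martingale differences satisfies the CLT as soon as $\xi\in CLT(B)$.

\head{C. The Gaussian condition cannot be omitted.} Let $(\epsilon_i)_{i\in\mathbb Z}$ be independent random signs, and let $\alpha_j\ge0$ satisfy $\sum_{j\ge1}\alpha_j^2\le1/100$. Given the signs, let $\zeta_i=\pm1$ be independent with means
$$\sum_j\alpha_j2^{-j/2}\operatorname{sgn}(\epsilon_{i-1}+\dots+\epsilon_{i-2^j}).$$
A change of $(\epsilon_k)_{k\le0}$ moves the $i$-th mean by at most $2\sum_{2^j\ge i}\alpha_j2^{-j/2}$. Pinsker's and Hardy's inequalities give $\varphi(m)^2\le C\sum_{2^j\ge m}\alpha_j^2$. Correlating with $\epsilon_1+\dots+\epsilon_n$, we find
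$$\Big(\E\big(\textstyle\sum_{i\le n}\zeta_i\big)^2\Big)^{1/2}\ge C^{-1}\sqrt n\displaystyle\sum_{2^j\le n/2}\alpha_j .$$
So normings larger than $\sqrt n$ do occur for bounded uniformly mixing sequences.

Now take independent sequences $\zeta^{(k)}$ of this kind, each with finitely many nonzero $\alpha_j$, with $\sum\alpha_j^2\le4^{-k}/100$ and $\sum\alpha_j\ge2^k$. Their covariances are nonnegative by Harris's inequality. Hence their normalized variances increase to finite limits $v_k^2\ge4^k/C$. The vectors $\xi_i=(\zeta_i^{(k)}/v_k)_k$ are bounded in $\ell_2$. They are uniformly mixing, because $\varphi$ is subadditive over independent components.

For each $y\in\ell_2$, theorem 4.2 on the line shows that $\langle y,S_n\rangle/\sqrt n$ tends in law to $N(0,|y|^2)$. But $S_n/\sqrt n$ has no limit in $\ell_2$, since the identity is not a Gaussian covariance.

\head{D. The remaining hypotheses.} The assumption $\xi\in CLT(B)$ is needed already for independent summands. We prove nothing for normings with $\liminf a_n/\sqrt n=0$. On the real line that case is the subject of Ibragimov's conjecture; see \cite[section 2.3]{Br}.

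\end{document}
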